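# THE DIMENSION OF A BENIGN LANDSCAPE: PAIRWISE LOSSES AND ROBUST SYNCHRONIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Is overparameterization necessary for a benign landscape, or could a better loss do without it? We answer this question for synchronization over a finite group $G$, on weighted expanders with a small constant fraction of adversarially corrupted measurements. The loss may be any sum of $C^2$ pair potentials fixed before the instance, with vertex states in any closed $k$-dimensional manifold. Let $d$ be the least dimension of a nontrivial real representation of $G$. If $k$ is below a constant multiple of $d$, then at every positive tolerance some instance has an approximate second-order stationary point that is independent of the hidden labels. For an open dense set of losses, this point can be taken to be a strict local minimum. An explicit loss of dimension at most $d+3$ has no such points, so the critical dimension is $\Theta(d)$. For $\mathrm{PSL}_2(p)$, a label has about $3\log_2p$ bits, yet $\Theta(p)$ coordinates per label are necessary and sufficient for all approximate second-order stationary points to reveal most labels. Under a weaker notion of stationarity, the lower bound extends to mean-aggregation networks of total width $k$ with any number of shared weights. Corruption is the cause: with exact measurements, two coordinates per label suffice for every finite group.

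## 1 INTRODUCTION

Extra coordinates often remove poor local minima. This is well understood for factorized semidefinite programs, where increasing the rank brings second-order stationary points close to the convex optimum (Burer & Monteiro, 2003; Mei et al., 2017; Boumal et al., 2020). Anonymous (2027) asks when a larger parametrization helps gradient descent, and proves rank bounds of this kind for nonlinear Gram objectives, constraint satisfaction, and neural heads. That work also shows how much a designed objective can accomplish, by compiling circuits into energies with a constant number of coordinates per gate.

These two findings pull in different directions. The rank bounds show that extra dimensions suffice for particular losses. The compiler suggests that an ingenious loss might need very few. Counterexamples for any one loss cannot decide between them, which leads to the following question.

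*How many coordinates per variable does a benign landscape need, when the loss and the state space can be chosen freely?*

We study this question for synchronization, the task of recovering hidden labels from their pairwise relations. On expanders with few corrupted measurements, most labels can be recovered in polynomial time, so computational hardness is no obstacle. Storage is no obstacle either, since one real coordinate can hold any label. A lower bound must therefore come from the landscape itself.

**Our contributions.** All results concern worst-case weighted instances and losses fixed before the instance is seen.

1. We prove that every pairwise loss of dimension at most $\varepsilon\lambda^2d$ has approximate second-order stationary points carrying no information about the labels. Here $\varepsilon\le1/4$ is the corruption rate and $\lambda$ bounds the second eigenvalue of the graph. Generic losses have strict local minima of this kind (Theorem 3.1).
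2. We extend the bound to message-passing networks, with stationarity tested along uniformly bounded directions. Shared weights cannot replace width (Theorem 3.2).
3. We match the lower bound for every finite group, up to a factor depending only on $\varepsilon$ and $\lambda$, when $\varepsilon<(1-\lambda)/6$ (Theorem 4.1 and Corollary 4.2). The required dimension can be exponential in the bit length of a label.
4. We show that dimension two suffices when the corruption rate is below a threshold depending on the group (Theorem 4.3).

### 1.1 Related work

Benign landscapes are known for orthogonal synchronization (McRae & Boumal, 2024; Ling, 2026) and for distance geometry (Criscitiello, 2026). The lower bounds we know concern a specified loss or lift. They include rank bounds for Burer–Monteiro factorization (Waldspurger & Waters, 2020; O'Carroll et al., 2022), topological obstructions to consensus (Markdahl, 2021), and obstructions for multilinear parametrizations (Levin et al., 2025). Steinerberger (2021) varies the pair potential for MAX-CUT and asks which choices give good landscapes. Bubeck & Sellke (2021) and Arvanitakis et al. (2026) prove that size is necessary for robust interpolation and for accurate embeddings. Their bounds concern what a model can represent. To our knowledge, no earlier landscape bound holds for all pair potentials and all state manifolds of a given dimension.

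Spectral and semidefinite methods handle synchronization and unique games on expanders (Arora et al., 2008; Bandeira et al., 2013). The parameter $d$ is the real form of the quasirandomness of Gowers (2008), and we use the eigenvalue-multiplicity argument familiar from that work. Our mixing condition is an averaged, vector-valued version of maximal correlation (Witsenhausen, 1975). Exchanging labels for Gaussians with the same second moments is standard in the analysis of dictatorship tests (Raghavendra, 2008). The sphere probe in Section 4.1 is that of Mei et al. (2017), also used by McRae & Boumal (2024) and Anonymous (2027, Theorem 4.3). Section 4.2 draws on the contraction of planar potential flows (Le Jan, 1985; Baxendale & Harris, 1986).

## 2 LANDSCAPES FOR SYNCHRONIZATION

Let a finite group $G$ act transitively on a label set $D$ of size $q\ge2$. Let $Z$ be the space of real functions on $D$ with mean zero, and let $d$ be the least dimension of a nonzero $G$-invariant subspace of $Z$. *Group synchronization* is the case $D=G$ with left multiplication. Then $d=d(G)$ is the least dimension of a nontrivial real representation. *Unique games* are the case of $S_q$ acting on $q$ labels, where $d=q-1$.

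An instance consists of a finite vertex set, hidden labels $a_v\in D$, and a probability distribution on measurements $(u,v,g)$ with $u\ne v$ and $g\in G$. A measurement is *corrupted* if $a_u\ne ga_v$. Write $\nu$ for the law of a uniformly chosen endpoint, and discard vertices of weight zero. An *$(\varepsilon,\lambda)$-instance* has corruption probability at most $\varepsilon$ and satisfies

$$\mathbb E_{(u,v,g)}|F(u)-F(v)|^2\ \ge\ (1-\lambda)\,\mathbb E_{v,o\sim\nu}|F(v)-F(o)|^2 \tag{1}$$

for all vector-valued $F$, where $v,o$ are independent on the right. Equivalently, the second-largest eigenvalue of its random walk is at most $\lambda$.

A *pairwise loss of dimension $k\ge1$* consists of a closed (compact, boundaryless) Riemannian $k$-manifold $M$ and $C^2$ potentials $\varphi_g\colon M\times M\to\mathbb R$. On an instance it is

$$\mathcal L(x)=\mathbb E_{(u,v,g)}\,\varphi_g(x_u,x_v),\qquad x_v\in M. \tag{2}$$

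Spheres, tori, Stiefel manifolds, and their products are all allowed. The potentials need no symmetry and may include degree-weighted regularizers.

For a tangent direction $U=(U_v)$, put $\|U\|^2=\mathbb E_\nu|U_v|^2$. A state $x$ is *$\zeta$-stationary* if, for every $U$,

$$|\mathrm D\mathcal L(x)[U]|\le\zeta\|U\|,\qquad \operatorname{Hess}\mathcal L(x)[U,U]\ge-\zeta\|U\|^2 .$$

It is *weakly $\zeta$-stationary* if these inequalities hold with right-hand sides $\zeta$ and $-\zeta$ whenever $\max_v|U_v|\le1$. The first condition implies the second.

A state is *blind* if, for $v\sim\nu$, the label $a_v$ is uniform and independent of $x_v$. At a blind state, every decoder $M\to D$ is correct on exactly a $1/q$ fraction of the vertices. This holds even for a decoder chosen with knowledge of the labels.

## 3 WHAT SMALL DIMENSION FORCES

### 3.1 Pairwise losses

A descent direction can depend on the hidden labels through all of $Z$. At one vertex, however, its $k$ coordinates span at most $k$ dimensions of $Z$. When $k$ is small compared with $d$, a random measurement carries such a subspace nearly orthogonally to any fixed vector. An adversary can then imitate the direction using only weak correlations.

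**Theorem 3.1 (Every narrow loss has blind stationary points).** *Let $0<\varepsilon\le1/4$, $0<\lambda<1$, and $k\le\varepsilon\lambda^2d$. Let $M$ be any closed $k$-manifold.*

*(a) For every choice of $C^2$ potentials and every $\zeta>0$, some $(\varepsilon,\lambda)$-instance has a blind $\zeta$-stationary point.*

*(b) For every choice of potentials in a $C^2$-open and dense set, some $(\varepsilon,\lambda)$-instance has a blind point with zero gradient and positive definite Hessian.*

*In both cases, the labeling produced by any decoder $M\to D$ satisfies at most a $1/q+\lambda+\varepsilon/2$ fraction of the measurements.*

*Proof sketch.* We minimize the loss over instances as well as states, within a class in which neighboring states are weakly correlated. We then plant labels independently of the minimizer's states. Any descent direction that uses these labels has a Gaussian counterpart with the same first two moments. The dimension bound ensures that the Gaussian perturbation stays in the class, contradicting minimality. Discretization gives a finite instance. For part (b), we adjust the corrupted measurements to cancel the remaining gradient and perturb the potentials slightly (Appendix A).

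The minimum in part (b) attracts gradient descent, with small steps, from an open set of initializations. For unique games, the theorem gives a lower bound linear in the number of labels.

### 3.2 Message-passing networks

A neural parametrization can add shared weights and aggregate information before evaluating the loss. Let the shared weights $\theta$ range over a closed manifold of any dimension, and let each free state $x_v$ range over a closed manifold of dimension $k_0$. Set $s_v^0=x_v$ and $s_v^l=(s_v^{l-1},\mu_v^l)$ for $1\le l\le L$.

Here $\mu_v^l\in\mathbb R^{k_l}$ is the weighted average of a message over the measurements incident to $v$. The message is any smooth function of $\theta$ and the features $s^{l-1}$ of both endpoints, and may depend on $g$ and on the direction of the measurement. The loss is $\mathbb E\,\varphi_g(\theta,s_u^L,s_v^L)$ with smooth potentials, and the *total width* is $k=k_0+\dots+k_L$. Computation inside a message or a potential is unrestricted.

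**Theorem 3.2 (Shared weights do not replace width).** *Let $0<\varepsilon\le1/4$ and $0<\lambda<1$, and fix such a network of total width $k\le\varepsilon\lambda^2d$. For every $\zeta>0$, some $(\varepsilon,\lambda)$-instance has a weakly $\zeta$-stationary point $(\theta,x)$ whose features $s^L$ are blind. The tested directions may also move $\theta$ at speed at most one.*

The proof is in Appendix B.

## 4 REPRESENTATIONS THAT REMOVE BLIND POINTS

In this section $D=G$, so labels are identifiable only up to a common right multiplication. When $G$ acts isometrically on $M$, we use the *anchor rule*: draw a vertex $o\sim\nu$, and label $v$ by an element $g$ minimizing $\operatorname{dist}(x_v,gx_o)$. Its error is the probability, over independent $v,o\sim\nu$, that this label differs from $a_va_o^{-1}$.

### 4.1 One sphere per vertex

Let $\rho$ be an orthogonal representation of $G$ on $\mathbb R^n$. On the sphere $\mathbb S^{n-1}$, consider

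$$\varphi_g(x,y)=\tfrac12|x-\rho(g)y|^2+\psi(x)+\psi(y). \tag{3}$$

The first term aligns neighbors. Decoding also requires the orbit of $x_o$ to be well separated, and the regularizer $\psi$ enforces this.

**Theorem 4.1 (Recovery on a sphere).** *Let $n\ge5$ and $\lambda<1$, and let $x$ be a weakly $\zeta$-stationary point of the loss (3) on an $(\varepsilon,\lambda)$-instance.*

*(a) If $\psi=0$, then*
$$\mathbb E_{v,o\sim\nu}|x_v-\rho(a_va_o^{-1})x_o|^2\le\frac{3(4\varepsilon+2\zeta)}{1-\lambda}.$$

*(b) If $\operatorname{tr}\rho(g)\le n/2$ for all $g\ne1$ and $\psi$ is given by (10) in Appendix C, then the anchor rule has error at most*
$$\frac{25}{1-\lambda}\Big(4\varepsilon+2\zeta+|G|e^{-(n-2)/128}\Big).$$

*Proof sketch.* We sum the Hessian over $n$ directions transported by the hidden labels. The pair terms control misalignment, while the regularizer contributes its Laplacian. Choosing $\psi$ to solve a Poisson equation makes this contribution negative on poorly separated orbits. Expansion turns local alignment into global alignment (Appendix C).

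Let $k_*(G)$ be the least dimension of a pairwise loss such that, for some $\zeta>0$, no $(\varepsilon,\lambda)$-instance has a blind $\zeta$-stationary point.

**Corollary 4.2 (The critical dimension).** *If $0<\lambda<1$ and $0<\varepsilon<(1-\lambda)/6$, then every nontrivial finite group satisfies*
$$\varepsilon\lambda^2\,d(G)\ <\ k_*(G)\ \le\ d(G)+3 .$$

*Proof.* Theorem 3.1(a) gives the lower bound. For the upper bound, let $\rho$ be a sum of copies of a smallest nontrivial irreducible representation, with $5\le n\le d(G)+4$. Since $\rho$ fixes no nonzero vector, the unit vectors $\rho(a_v)^\top x_v$ have mean zero at any blind state. The left side of Theorem 4.1(a) then equals $2$, while the right side is below $2$ for small $\zeta$. □

**Example: Möbius transformations.** Let $G=\mathrm{PSL}_2(p)$ for a prime $p\ge5$. Then $|G|<p^3$, and $d(G)\ge(p-1)/2$ by a theorem of Frobenius (see Gowers, 2008). The action on mean-zero functions on the projective line has dimension $n=p$. Nonidentity elements fix at most two points, so their traces are at most one.

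Take $\lambda=1/2$, $\varepsilon=10^{-4}$, $\zeta=10^{-5}$, and $p$ large. In dimension $p-1$, the anchor rule has error below $3\%$ at every $\zeta$-stationary point of (3). In dimension at most $(p-1)/80000$, every pairwise loss has a blind $\zeta$-stationary point on some instance. Labels of $b$ bits therefore need $\Theta(2^{b/3})$ coordinates each.

### 4.2 What exact measurements allow

The lower bound vanishes with the corruption rate. Some dependence on that rate is unavoidable.

**Theorem 4.3 (Two coordinates for nearly exact data).** *For every nontrivial finite group $G$, $\lambda<1$, and $\eta>0$, there are $\varepsilon_0,\zeta>0$ and a smooth pairwise loss of dimension two with the following property. At every weakly $\zeta$-stationary point of every $(\varepsilon_0,\lambda)$-instance, the anchor rule has error at most $\eta$.*

*Proof sketch.* Every finite group acts freely on a closed surface. On that surface we construct vector fields along which the logarithm of the distance has negative total second derivative near the diagonal. We extend a truncation of this logarithm to a potential with negative total curvature at all separated pairs (Appendix D).

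## 5 DISCUSSION

We asked whether a better loss can replace overparameterization. For robust synchronization with pairwise losses it cannot, and the smallest representation of the group sets the required dimension. Two coordinates can both store the labels and expose them from exact data. The remaining coordinates are needed to withstand a constant fraction of corruption.

The lower bounds have three restrictions. The hard instance is a weighted multigraph chosen after the loss and the tolerance, and we give no polynomial bound on its size. Potentials that depend on the instance or on its number of vertices are not covered. Finally, the theorems describe the landscape, and do not bound the probability that a random initialization reaches a blind point. The exact dependence of $k_*$ on $\varepsilon$ also remains open.

## REPRODUCIBILITY STATEMENT

Appendices A and B prove the lower bounds, and Appendices C and D prove the upper bounds. External results are stated where they are used. No claim relies on a computation.

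# APPENDICES

## A PROOFS FOR PAIRWISE LOSSES

Fix $\varepsilon,\lambda,k$ as in Theorem 3.1 and put $\gamma=1-\varepsilon/2$. Then

$$\gamma^2(\lambda^2+k/d)\le\lambda^2(1-\varepsilon/2)^2(1+\varepsilon)\le\lambda^2. \tag{4}$$

Give $\mathbb R^D$ the inner product of the uniform measure, and let $(\Pi_gz)(a)=z(g^{-1}a)$. Each $\Pi_g$ is orthogonal and preserves $Z$. By transitivity, $\mathbb E_g\Pi_g$ is the projection onto the constants.

### A.1 Mixing patterns

A *pattern* consists of standard Borel probability spaces $(\Omega,m)$ and $(\Omega',m')$, together with a coupling $\kappa_g$ of $m$ and $m'$ for each $g\in G$. We sample $g$ uniformly and then $(x,y)\sim\kappa_g$. Each of $x$ and $y$, taken alone, is independent of $g$.

**Definition A.1.** A pattern is *mixing* if

$$\mathbb E\langle F(x),T_gF'(y)\rangle\le\lambda\|F\|_2\|F'\|_2 \tag{5}$$

for every finite-dimensional Euclidean space $H$, all linear contractions $T_g$ on $H$, and all square-integrable $H$-valued $F,F'$ with $\mathbb EF'=0$.

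Product couplings are mixing. The image of a mixing pattern under measurable maps of $\Omega$ and $\Omega'$ is also mixing.

### A.2 Gaussian extensions of small dimension

The next lemma is the main use of the dimension bound.

**Lemma A.2 (Mixing survives extension).** *Take a mixing pattern and measurable families of linear isometries $J_x,J'_y\colon\mathbb R^k\to Z$. Given $(g,x,y)$, draw jointly Gaussian vectors $\xi,\xi'\sim\mathcal N(0,I_k)$ with cross-covariance*
$$R=\gamma\,J_x^*\Pi_gJ'_y .$$
*Then the pattern with endpoints $(x,\xi)$ and $(y,\xi')$ is mixing.*

*Proof.* The Gaussian pair exists because $R$ is a contraction, and the endpoint laws do not depend on $g$. We first claim that every orthogonal projection $P$ of rank $k$ on $Z$ satisfies

$$\mathbb E_g\,\Pi_g^*P\,\Pi_g\preceq(k/d)\,I. \tag{6}$$

The left side is positive semidefinite, has trace $k$, and commutes with the action. Its top eigenspace is therefore invariant and has dimension at least $d$. This proves (6).

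Now let $F,F',T_g$ be test data for the extended pattern. Expand $F(x,\cdot)$ in orthonormal Hermite polynomials. Its degree-$n$ part is a tensor $F_n(x)\in H\otimes(\mathbb R^k)^{\otimes n}$, symmetric in the last $n$ factors, and $\sum_n\|F_n\|_2^2=\|F\|_2^2$. Expand $F'$ in the same way. The covariance formula for Hermite polynomials gives

$$\mathbb E\langle F,T_gF'\rangle=\sum_{n\ge0}\mathbb E\big\langle F_n(x),(T_g\otimes R^{\otimes n})F'_n(y)\big\rangle .$$

By Cauchy–Schwarz, it suffices to bound the $n$th term by $\lambda\|F_n\|_2\|F_n'\|_2$. For $n=0$ this is (5), because $\mathbb EF_0'=0$.

For $n\ge1$, define functions with values in $H\otimes Z^{\otimes n}$, and contractions on that space, by
$$A(x)=(I\otimes J_x^{\otimes n})F_n(x),\qquad B(y)=(I\otimes J_y'^{\otimes n})F'_n(y),\qquad W_g=T_g\otimes\Pi_g^{\otimes n}.$$
The $n$th term equals $\gamma^n\,\mathbb E\langle A(x),W_gB(y)\rangle$, and $A,B$ have the same norms as $F_n,F'_n$. Write $B=\bar B+B^\circ$ with $\bar B=\mathbb EB$. By (5), the centered part contributes at most $\lambda\|A\|_2\|B^\circ\|_2$ to the expectation.

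For the constant part, let $P_x$ act as $J_xJ_x^*$ on the first $Z$ factor and as the identity on the other factors. Then $P_xA(x)=A(x)$. Since $W_g$ acts by contractions on those other factors,
$$|P_xW_g\bar B|^2\le\big\langle\bar B,\ (I\otimes\Pi_g^*J_xJ_x^*\Pi_g\otimes I)\bar B\big\rangle .$$
The variables $x$ and $g$ are independent, so (6) bounds the expectation of this quantity by $(k/d)|\bar B|^2$. Hence
$$\mathbb E\langle A,W_g\bar B\rangle=\mathbb E\langle A,P_xW_g\bar B\rangle\le\sqrt{k/d}\;\|A\|_2\,|\bar B| .$$
Finally, $\|B\|_2^2=|\bar B|^2+\|B^\circ\|_2^2$. The $n$th term is therefore at most $\gamma^n\sqrt{\lambda^2+k/d}\,\|A\|_2\|B\|_2$, and (4) completes the proof. □

### A.3 Planting labels over a minimizer

To *plant labels* in a pattern, draw $b\in D$ uniformly and independently of $(g,x,y)$. Set $a=gb$ with probability $\gamma$, and otherwise draw $a$ uniformly and independently. Attach $a$ to $x$ and $b$ to $y$. Each label, taken alone, is uniform and independent of $(g,x,y)$. For $z,z'\in Z$,

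$$\mathbb E[z(a)z'(b)\mid g,x,y]=\gamma\langle z,\Pi_gz'\rangle. \tag{7}$$

**Lemma A.3 (Planted instances).** *Planting labels in a finite mixing pattern gives a bipartite $(\varepsilon/2,\lambda)$-instance, with left vertices $(x,a)$ and right vertices $(y,b)$. Every state that ignores the label coordinate is blind. Every labeling that ignores it satisfies at most a $1/q+\lambda$ fraction of the measurements.*

*Proof.* The corruption bound and blindness follow from the construction.

For expansion, take real functions $f(x,a)$ and $f'(y,b)$ with $\mathbb Ef'=0$, and view them as $\mathbb R^D$-valued functions $F(x)$ and $F'(y)$. Then $\mathbb Eff'=\mathbb E\langle F,T_gF'\rangle$, where the contraction $T_g$ fixes constants and equals $\gamma\Pi_g$ on $Z$. The mean of $F'$ lies in $Z$, so it contributes nothing after averaging over $g$. Subtracting it and applying (5) gives $\mathbb Eff'\le\lambda\|f\|_2\|f'\|_2$. All nontrivial singular values of the bipartite walk are thus at most $\lambda$, which proves (1).

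For labelings $h(x)$ and $h'(y)$, use the unit vectors $F=\sqrt q\,\mathbf 1_{h(x)}$ and $F'=\sqrt q\,\mathbf 1_{h'(y)}$. The satisfied fraction is $\mathbb E\langle F,\Pi_gF'\rangle$. The mean of $F'$ contributes exactly $1/q$, and its centered part contributes at most $\lambda$. □

We next record how Gaussians replace labels. Let $U(x,a)\in\mathbb R^k$ be bounded and measurable. For each $x$, its $k$ centered coordinate functions span at most $k$ dimensions of $Z$, and $k\le\dim Z$. Apply Gram–Schmidt to these functions followed by a fixed basis of $Z$. This gives a measurable isometry $J_x\colon\mathbb R^k\to Z$ whose range contains them. With $j_x(a)=((J_xe_i)(a))_{i\le k}$, we obtain

$$U(x,a)=\bar U(x)+S_x\,j_x(a) \tag{8}$$

for bounded $\bar U(x)\in\mathbb R^k$ and $S_x\in\mathbb R^{k\times k}$. Decompose a function $U'(y,b)$ in the same way. By (7), conditional on $(g,x,y)$, the pair $(j_x(a),j'_y(b))$ has the same first and second moments as the pair $(\xi,\xi')$ of Lemma A.2.

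**Lemma A.4 (A minimizer is stable against the labels).** *Among mixing patterns with $\Omega=\Omega'=M$, some pattern minimizes $\mathbb E\varphi_g(x,y)$. Plant labels in it. Then, for all bounded measurable $U(x,a)\in T_xM$ and $U'(y,b)\in T_yM$, the direction $Y=(U,U')$ satisfies*
$$\mathbb E\,\mathrm D\varphi_g(x,y)[Y]=0,\qquad\mathbb E\operatorname{Hess}\varphi_g(x,y)[Y,Y]\ge0 .$$

*Proof.* The tuples $(\kappa_g)$ with common marginals form a weakly compact set. By density in $L^2$, it suffices to test (5) on continuous functions, centering the second one by its mean. Each such test is a closed condition. The mixing patterns therefore form a nonempty compact set, on which the loss is continuous.

Identify the tangent spaces with $\mathbb R^k$ by a Borel orthonormal frame, and decompose $U,U'$ as in (8). In the corresponding Gaussian extension, put
$$x_t=\exp_x\big(t(\bar U(x)+S_x\xi)\big),\qquad y_t=\exp_y\big(t(\bar U'(y)+S'_y\xi')\big).$$
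By Lemma A.2, the pattern with endpoints $x_t,y_t$ is mixing for every real $t$. Thus $f(t)=\mathbb E\varphi_g(x_t,y_t)$ is minimized at $t=0$.

The first two derivatives of the integrand are bounded by a constant times $1+|\xi|^2+|\xi'|^2$. So $f$ is $C^2$, with $f'(0)=0$ and $f''(0)\ge0$. These two numbers depend only on the conditional first and second moments of the velocities. They therefore equal the two expectations in the statement. □

### A.4 A finite instance

*Proof of Theorem 3.1(a).* Partition $M$ into finitely many Borel cells $C$ of diameter at most $h$, where $h$ is below the injectivity radius. Choose points $x_C\in C$. Identify the tangent spaces over $C$ with $T_{x_C}M$ by parallel transport along shortest geodesics. By uniform continuity, moving both arguments to their chosen points changes the gradient and Hessian of each $\varphi_g$ by at most $\omega$, where $\omega\to0$ as $h\to0$.

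Map the pattern of Lemma A.4 to cells and plant labels. Give each vertex $(C,a)$ the state $x_C$. Lemma A.3 shows that this is a blind state of an $(\varepsilon/2,\lambda)$-instance, and it gives the bound for decoders.

Extend a tangent direction $U$ of this instance to be constant on each cell. Comparison with Lemma A.4 gives
$$|\mathrm D\mathcal L[U]|\le\omega\,\mathbb E(|U_u|+|U_v|)\le2\omega\|U\|,$$
$$\operatorname{Hess}\mathcal L[U,U]\ge-\omega\,\mathbb E(|U_u|^2+|U_v|^2)=-2\omega\|U\|^2 .$$
It remains to choose $h$ with $2\omega\le\zeta$. □

Let $e_C$ be the conditional mean of $\nabla_x\varphi_g(x_C,x_{C'})$ given the left cell $C$, and define $e'_{C'}$ likewise for right cells. Testing directions supported on one cell also gives $|e_C|,|e'_{C'}|\le\omega$.

### A.5 Strict local minima

We use the density form of Whitney's immersion theorem: smooth immersions of a closed $m$-manifold into $\mathbb R^s$ are $C^2$-dense when $s\ge2m$ (Hirsch, 1976, Chapter 2).

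*Proof of Theorem 3.1(b).* We first prove density. Since $4k\le d\le|G|-1$, an arbitrarily small perturbation makes the potentials smooth and makes $(\varphi_g-\varphi_1)_{g\ne1}$ an immersion of $M\times M$. The gradients of these differences then span every tangent space. By compactness, there is a constant $K$ such that every tangent vector $Y$ of $M\times M$ can be written as

$$Y=\sum_gc(g)\nabla\varphi_g,\qquad\sum_gc(g)=0,\qquad\max_g|c(g)|\le K|Y|. \tag{9}$$

Put $\beta=\varepsilon/2$, and apply Appendix A.4 to the potentials $(1-\beta)\varphi_g+\beta\,\mathbb E_{g'}\varphi_{g'}$. The resulting loss equals the $\varphi$-loss of a modified instance, in which each reported group element is replaced with probability $\beta$ by a uniform element $g'$.

We now bias this replacement. For cells $C,C'$, apply (9) at $(x_C,x_{C'})$ with $Y=-(e_C,e'_{C'})/\beta$, and draw $g'$ with probability $1/|G|+c(g')$. These probabilities are positive for small $h$. The change cancels the gradient at every vertex exactly. It leaves the weighted graph unchanged and keeps the corruption rate at most $\varepsilon$. The bound for decoders grows by at most $\beta$. The Hessian is at least $-K'\omega\|U\|^2$, with $K'$ independent of $h$.

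Choose a smooth function $w$ on $M$ with zero gradient and identity Hessian at each $x_C$. Its $C^2$ norm can be bounded in terms of $M$ alone, by summing the functions $\frac12\operatorname{dist}(\cdot,x_C)^2$ multiplied by rescaled cutoffs on disjoint small balls. Add $K'\omega(w(x)+w(y))$ to every potential. The gradient remains zero, and the Hessian increases by $2K'\omega\|U\|^2$, so it is positive definite. This perturbation tends to zero in $C^2$ as $h\to0$, which proves density.

For openness, fix the instance just built. Let $\mathcal S$ be the manifold of states that ignore the label coordinate. A vertex's label is independent of the two cells and the reported group element. Hence, for any potentials and at any point of $\mathcal S$, the partial gradient at $(C,a)$ does not depend on $a$. Critical points of $\mathcal L|_{\mathcal S}$ are therefore critical points of $\mathcal L$.

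After a small $C^2$ perturbation of the potentials, $\mathcal L|_{\mathcal S}$ has a local minimum near the old one, and the full Hessian there is still positive definite. Blindness and the bound for decoders hold at every point of $\mathcal S$. □

## B PROOF FOR MESSAGE-PASSING NETWORKS

*Proof of Theorem 3.2.* We choose a finite near-minimizer, match derivatives layer by layer, and then apply Taylor's theorem.

**A finite near-minimizer.** Write $(\alpha,\alpha')$ for the endpoints of a pattern, and equip the pattern with weights $\theta$ and measurable state maps into $M$. Run the network on it, using conditional expectations given $\alpha$ or $\alpha'$ as the averages. All features stay in a compact set determined by the network. Let $\ell_*$ be the infimum of the loss over mixing patterns, state maps, and weights.

Finite patterns approach this infimum. To see this, coarsen a pattern along increasing finite partitions that generate its $\sigma$-algebras, with states that are constant on cells and converge in probability. Martingale convergence and induction on layers show that the features, and hence the loss, converge. Fix $\tau>0$, choose a finite mixing pattern with loss at most $\ell_*+\tau$, and plant labels. The features do not depend on the labels, so they are blind by Lemma A.3.

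**Matching derivatives.** Fix a direction with $|\dot\theta|\le1$ and $\max_v|U_v|\le1$, and move along the corresponding geodesics. The first derivative of $s^L$ at a vertex has $k$ coordinates. Decompose it as in (8), in the form $\bar s(\alpha)+S_\alpha j_\alpha(a)$, and likewise on the right.

Form the Gaussian extension with these isometries. Move $\theta$ as before, and move each free state along the geodesic whose velocity is the first $k_0$ coordinates of $\bar s+S\xi$. Let $f(t)$ be the resulting loss. Lemma A.2 gives $f(t)\ge\ell_*\ge f(0)-\tau$ for all $t$.

We claim that at $t=0$, for each layer,

1. the first derivative in the Gaussian model is the corresponding block of $\bar s+S\xi$;
2. the second derivatives in the two models have the same conditional mean given $\alpha$, and likewise given $\alpha'$.

Both claims hold for the free states, whose covariant second derivatives vanish. Suppose they hold for the earlier layers.

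The first derivative of a message is then an affine function of $(\xi,\xi')$, with coefficients depending on $(g,\alpha,\alpha')$. In the labeled model it is the same affine function of $(j_\alpha(a),j'_{\alpha'}(b))$. Its average given $(\alpha,\xi)$ is affine in $\xi$, because $\mathbb E[\xi'\mid g,\alpha,\alpha',\xi]=R^\top\xi$. Its average given $(\alpha,a)$ is affine in $j_\alpha(a)$, by the choice of $J_\alpha$. In each case the coefficients are a conditional mean and a conditional covariance with the vertex's own noise. These depend only on the first two moments, which proves claim 1.

The second derivative of a message is a quadratic form in the first derivatives plus a linear function of the endpoints' second derivatives. The coefficients depend only on $(g,\alpha,\alpha')$. The quadratic parts have equal conditional means by moment matching. The linear parts have equal conditional means by induction, because each endpoint's noise is independent of $(g,\alpha,\alpha')$. This proves claim 2. The same calculation for $\varphi_g$ shows that $f'(0)$ and $f''(0)$ equal the corresponding derivatives of the loss on the labeled instance.

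**Uniform estimates.** Given its endpoint, each initial velocity is Gaussian with second moment at most one. Each of its moments is therefore bounded by an absolute constant. The chain rule, Hölder's inequality, and the $L^p$ contractivity of conditional expectation give $|f''|,|f'''|\le K$ for all $t$, where $K$ depends only on the network. For $t>0$, the inequalities $f(\pm t)\ge f(0)-\tau$ now imply
$$|f'(0)|\le\tau/t+Kt/2,\qquad f''(0)\ge-2\tau/t^2-Kt/3 .$$
Choosing first $t$ and then $\tau$ small makes both errors at most $\zeta$, uniformly over the directions. □

## C PROOF FOR THE SPHERE LOSS

For part (b) of Theorem 4.1, put $s=(n-2)/16$ and
$$B(w)=\sum_{g\ne1}\exp\big(s(\langle w,\rho(g)w\rangle-3/4)\big).$$
Let $b$ be the mean of $B$ on the sphere. Let $\psi$ be the smooth mean-zero solution of

$$\Delta\psi=(n-3)(b-B), \tag{10}$$

where $\Delta$ is the spherical Laplacian. For part (a), take $B=b=\psi=0$.

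An $L$-Lipschitz function $f$ on $\mathbb S^{n-1}$ satisfies $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{s^2L^2/(2(n-2))}$ (Ledoux, 2001). The function $\langle w,\rho(g)w\rangle$ is $2$-Lipschitz, with mean $\operatorname{tr}\rho(g)/n\le1/2$. Hence $b\le|G|e^{-(n-2)/128}$.

*Proof of Theorem 4.1.* Put $\eta=4\varepsilon+2\zeta+b$ and $P_x=I-xx^\top$. We sum the Hessian over the $n$ directions
$$U^i_v=P_{x_v}\rho(a_v)e_i,$$
each of which satisfies $\max_v|U_v^i|\le1$. Since $\sum_iU_v^iU_v^{i\top}=P_{x_v}$, the regularizer contributes $2\,\mathbb E_\nu\Delta\psi(x_v)$.

For a measurement $(u,v,g)$, put $t=\langle x_u,\rho(g)x_v\rangle$. Its pair term is $1-t$, whose Hessian is $t(|U_u|^2+|U_v|^2)-2\langle U_u,\rho(g)U_v\rangle$. The sum over $i$ is
$$2(n-1)t-2\sum_i\langle U_u^i,\rho(g)U_v^i\rangle .$$
If the measurement is uncorrupted, the last sum is $\operatorname{tr}(P_{x_u}P_{\rho(g)x_v})=n-2+t^2$. The displayed expression is then
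$$-2(1-t)(n-2-t)\le-2(n-3)(1-t).$$
If it is corrupted, the last sum is at least $-(n-1)$, so the expression is at most $4(n-1)-2(n-3)(1-t)$. Weak stationarity and (10) give
$$-n\zeta\le4(n-1)\varepsilon-2(n-3)\big(\mathbb E(1-t)+\mathbb E_\nu B(x_v)-b\big).$$
Since $n\ge5$, it follows that

$$\mathbb E(1-t)+\mathbb E_\nu B(x_v)\le\eta. \tag{11}$$

Set $z_v=\rho(a_v)^\top x_v$. The quantity $|z_u-z_v|^2$ equals $2(1-t)$ on uncorrupted measurements and is always at most $4$. Its mean is thus at most $2\eta+4\varepsilon\le3\eta$. By (1),
$$\mathbb E_{v,o}|x_v-\rho(a_va_o^{-1})x_o|^2=\mathbb E_{v,o}|z_v-z_o|^2\le\frac{3\eta}{1-\lambda},$$
which proves (a).

For (b), inequality (11) gives $B(x_o)<1$ with probability at least $1-\eta$. In that event, the points $\rho(g)x_o$ for distinct $g$ have squared distance greater than $1/2$. The anchor rule is then correct whenever $|z_v-z_o|^2\le1/8$. By Markov's inequality, its error is at most $\eta+24\eta/(1-\lambda)$, as required. □

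## D THE SURFACE CONSTRUCTION

A group with $m$ generators is a quotient of the free group of rank $m$, and hence of the fundamental group of the closed orientable surface of genus $m$. The corresponding cover is a closed connected surface $M$ on which $G$ acts freely. With a lifted metric, the action is isometric.

Write $r=\operatorname{dist}(x,y)$. For a finite family of smooth vector fields $\sigma$ on $M$, put $Y_\sigma=(\sigma(x),\sigma(y))$ and
$$\mathcal A\varphi=\sum_\sigma\operatorname{Hess}\varphi[Y_\sigma,Y_\sigma].$$

**Lemma D.1.** *For every $\delta>0$, there are such a family and a smooth function $\varphi$ on $M\times M$, invariant under the diagonal action of $G$, with $\mathcal A\varphi\le\delta-r^2$.*

*Proof.* We treat nearby and separated pairs in turn, and then combine the two constructions.

**Nearby pairs.** Let $y=\exp_x(re)$ with $|e|=1$ and $r$ small. For a field $\sigma$, let $W=r\nabla_e\sigma+O_\sigma(r^2)$ be the difference between $\sigma(y)$, transported to $x$, and $\sigma(x)$. The variation formulas show that $r^2/2$ has first derivative $r\langle e,W\rangle$ along $Y_\sigma$, and Hessian $|W|^2+O(r^2\|\sigma\|_\infty^2)$. Consequently $\mathrm D\log r[Y_\sigma]$ is bounded, and

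$$\operatorname{Hess}\log r\,[Y_\sigma,Y_\sigma]=|\nabla_e\sigma|^2-2\langle e,\nabla_e\sigma\rangle^2+O(\|\sigma\|_\infty^2)+O_\sigma(r). \tag{12}$$

The first implied constant depends only on $M$.

In normal coordinates, set $f_j=x^1\cos(j\pi/4)+x^2\sin(j\pi/4)$ for $0\le j\le3$. At the center of the chart, every unit vector $e$ satisfies
$$\sum_j\big(|\nabla f_j|^2\langle\nabla f_j,e\rangle^2-2\langle\nabla f_j,e\rangle^4\big)=2-3=-1 .$$
Cover $M$ by finitely many charts on which this sum is at most $-3/4$. Choose smooth functions $\chi_i$ supported in these charts with $\sum_i\chi_i^2=1$, and take the fields
$$N^{-1}\chi_i\cos(Nf_{ij})\nabla f_{ij},\qquad N^{-1}\chi_i\sin(Nf_{ij})\nabla f_{ij}.$$
Summing (12) gives $\mathcal A\log r\le-3/4+O(1/N)+O_N(r)$. Fix $N$ large and then $r_0$ small, so that $\mathcal A\log r\le-1/2$ for $0<r\le r_0$.

Choose $r_1<r_0$ with $r_1^2\le\delta/2$. Add finitely many fields with small supports, so that the vectors $Y_\sigma$ span the tangent space of $M\times M$ on $\mathcal K=\{r\ge r_1\}$. By (12), each new field contributes a bounded amount to $\mathcal A\log r$. Scaling the new fields down therefore keeps $\mathcal A\log r\le-1/4$ for $0<r\le r_0$. Finally, replace the family by all its $G$-translates, scaled by $|G|^{-1/2}$. Both properties persist, and $\mathcal A$ now commutes with the diagonal action.

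**Separated pairs.** Since $M\times M$ is connected, a diffeomorphism can move the finitely many critical points of a Morse function into $\{r<r_1\}$. This gives a smooth $f$ with no critical point in $\mathcal K$. For large $T$,
$$\mathcal A(-e^{Tf})=-e^{Tf}\Big(T^2\sum_\sigma\mathrm Df[Y_\sigma]^2+T\mathcal Af\Big)<0\quad\text{on }\mathcal K .$$
Rescale $-e^{Tf}$, multiply it by a cutoff equal to one near $\mathcal K$, and average over $G$. We obtain an invariant smooth function $u$ that vanishes for $r\le r_1/2$ and satisfies $\mathcal Au\le-r^2$ on $\mathcal K$. Put $K_0=\max|\mathcal Au|$.

**Combining the two.** For $\tau>0$, choose a smooth nondecreasing function $F$ on $\mathbb R$ such that:

- $F'=1$ on $[\log(r_1/2),\log r_1]$;
- to the right of this interval, $F$ is concave and becomes constant before $\log r_0$;
- to the left, $F''\le\tau$ and $F$ is eventually constant.

Then $F(\log r)$ extends smoothly to $M\times M$. For $0<r\le r_0$,
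$$\mathcal A\,F(\log r)=F'\,\mathcal A\log r+F''\sum_\sigma\mathrm D\log r[Y_\sigma]^2\le-F'/4+K_1\max(F'',0),$$
where $K_1$ does not depend on $\tau$.

Set $\varphi=u+4K_0F(\log r)$. For $r\ge r_1$ we have $\mathcal A\varphi\le-r^2$. For $r_1/2\le r\le r_1$ we have $\mathcal A\varphi\le0$. For $r<r_1/2$ we have $\mathcal A\varphi\le4K_0K_1\tau$, which is at most $\delta/2$ for small $\tau$. Since $r_1^2\le\delta/2$, the claimed inequality holds everywhere. □

*Proof of Theorem 4.3.* Take $\varphi_g(x,y)=\varphi(x,gy)$, with $\varphi$ from Lemma D.1. Change variables isometrically to $z_v=a_v^{-1}x_v$. By invariance, an uncorrupted measurement contributes $\varphi(z_u,z_v)$ to the loss.

Sum the Hessian over the bounded directions $(\sigma(z_v))_v$. Lemma D.1 controls the uncorrupted measurements, and each corrupted one contributes a bounded amount. Weak stationarity therefore gives
$$\mathbb E_{(u,v,g)}\operatorname{dist}(z_u,z_v)^2\le\delta+K_\delta(\varepsilon_0+\zeta),$$
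where $K_\delta$ does not depend on the instance. Applying (1) to a smooth, hence bi-Lipschitz, Euclidean embedding of $M$ yields
$$\mathbb E_{v,o}\operatorname{dist}(z_v,z_o)^2\le\frac{K_M}{1-\lambda}\big(\delta+K_\delta(\varepsilon_0+\zeta)\big).$$

Because the action is free, distinct points of an orbit are at least some distance $s_M>0$ apart. The anchor rule can err only if $\operatorname{dist}(z_v,z_o)\ge s_M/2$. The constants $K_M$ and $s_M$ do not depend on $\delta$. By Markov's inequality, choosing first $\delta$ and then $\varepsilon_0,\zeta$ small makes the error at most $\eta$. □
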